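# The Depth of Near-Optimal GNN Intervention Policies under Complementary Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Under network interference, the best treatment for one unit can depend on units far away, whereas a Graph Neural Network (GNN) policy of depth $L$ sees only $L$ hops. Regret bounds for learned policies compare them with the best member of their own class. We bound the remaining gap to the first-best allocation. Outcomes depend on first-order neighbors and are supermodular in the treatments, with bounded synergy, and the capacity constraint is imposed in expectation. On every network of average degree at most $d$, a depth-$L$ GNN policy with unrestricted width and one shared random threshold has first-best regret $O(\log d/(L\log\log d))$. Conversely, there are $d$-regular networks on which every depth-$L$ local policy, even with random identifiers, has regret $\Omega(\min\{1,\log d/(L\log 2L)\})$. Hence, for fixed $C$, large $d$ and $(\log d)^{-C}\le\epsilon\le 1/100$, the depth necessary and sufficient for worst-case regret $\epsilon$ is $\Theta(\log d/(\epsilon\log\log d))$. For diffuse spillovers the regret is $O(1/L)$ at every degree. Without complementarity, or if the capacity must hold in every realization, the regret can stay constant at every depth.

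## 1 Introduction

When units do not interfere, a scarce treatment is allocated by ranking the units according to their individual treatment effects. Under interference this no longer works. A new technology may benefit a firm only if its partners also receive it. Whether the partners should receive it depends in turn on their partners. So the optimal allocation is a global object, even when each outcome depends only on direct neighbors.

Ma and Tresp (2021) proposed to estimate interfered outcomes with GNNs and then to train a policy network under a capacity constraint. They used both policies that see a unit's own features and policies that are themselves GNNs. Their regret bounds compare the learned policy with the best policy in the chosen class, and they conclude that good policies are harder to find in dense graphs. This leaves a basic question open. Does a class of GNN policies contain anything close to the best allocation, and how does the required depth depend on the network?

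In this work we answer the question for complementary spillovers of arbitrary form. The required depth does not depend on the size, diameter or expansion of the network. In the worst case it grows with the degree $d$ like $\log d/\log\log d$, multiplied by the inverse of the target regret.

### 1.1 Related Work

Regret relative to a policy class is studied by Kitagawa and Tetenov (2018) and Athey and Wager (2021). It is studied under interference by Viviano (2019), Ma and Tresp (2021) and Ananth (2026). Schmidt and Cui (2026) bound the loss from truncating a network control policy under a weak-influence condition. We assume no such condition.

Message-passing GNNs compute functions of Weisfeiler–Leman colors (Xu et al., 2019; Morris et al., 2019). Their link to distributed algorithms is developed by Sato et al. (2019) and Loukas (2020).

The closest results come from distributed computing. At bounded degree, local approximations to minimum cuts and to linear programming relaxations are known (Csóka, 2010; Yoshida, 2011). First-order methods solve related bilinear problems in a number of iterations proportional to $1/\epsilon$ times a logarithm (Sherman, 2017). Kuhn et al. (2016) prove that constant-factor vertex cover needs $\Omega(\log d/\log\log d)$ rounds, and Bar-Yehuda et al. (2017) attain this order for the factor $2+\epsilon$. We do not know of an earlier upper bound with the $\log\log d$ saving for arbitrary supermodular objectives. Nor do we know of a lower bound in which $\log d/\log\log d$ and $1/\epsilon$ multiply.

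Several ingredients are borrowed. Rounding with a common threshold goes back to Lovász (1983); see also Kleinberg and Tardos (2002). The alternating conditional expectations in our upper bound resemble the agreement dialogues of Geanakoplos and Polemarchakis (1982) and Aaronson (2005). We control them with the exponential inequality of Freedman (1975). The decoys with geometrically growing degrees in our lower bound follow Kuhn et al. (2016). Hidden layered structures appear in the query lower bounds of Behnezhad et al. (2023). Our last proposition uses a standard high-girth argument; see Le and Weber (2026) for a related separation.

### 1.2 Notations and Previous Approaches

A *network* is a finite simple undirected graph $\mathcal G$ on $n$ units, with covariates $X_i$ in an arbitrary set $\chi$. Let $\mathcal N_u$ be the set of neighbors of $u$, and let $\bar{\mathcal N}_u=\mathcal N_u\cup\{u\}$. An allocation is a vector $T\in\{0,1\}^n$, and $Y_u(T)$ is the expected outcome of $u$ under it. The welfare and the treated fraction are
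$$S(T)=\frac1n\sum_uY_u(T),\qquad \bar T=\frac1n\sum_iT_i .$$
A randomized allocation *meets the capacity* $p\in(0,1]$ if $\mathbb E\bar T\le p$. Let $S_p^\star$ be the largest expected welfare of such an allocation. The *first-best regret* of a policy that meets the capacity is
$$\mathcal R=S_p^\star-\mathbb E\,S(T).$$
Expectations are over the randomization only, and logarithms are natural.

Ma and Tresp (2021) bound the regret within a finite class $\Pi$, for a related utility, by an estimation error plus a term of order $d_{\max}\sqrt{\log|\Pi|/n}$. The gap between $\Pi$ and the first-best is not part of that bound.

**Contributions.** First, we show that one family of GNN scores is nearly first-best on all networks of a given average degree, for complementary outcomes with bounded synergy (Theorem 1). Second, we give bounds under two other conditions, one of which removes the degree altogether (Theorem 2). Third, we prove a lower bound against all local policies (Theorem 3). It determines the required depth up to constant factors for target regrets $\epsilon\ge(\log d)^{-C}$ (Corollary 1). Last, we show that neither complementarity nor the averaging in the capacity constraint can be dropped (Proposition 1).

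## 2 GNN-based Policies

### 2.1 Structural Equation Model

We consider first-order interference with a shared response function,
$$Y_u(T)=f\big(X_u,\,T_u,\,\{\!\{(X_j,T_j):j\in\mathcal N_u\}\!\}\big),$$
where double braces denote a multiset. Thus $Y_u$ is a function on $\{0,1\}^{\bar{\mathcal N}_u}$. Let $\mathbf e_i$ be the allocation that treats only $i$, and write
$$Y_u(T)=Y_u(\mathbf 0)+\sum_{i\in\bar{\mathcal N}_u}a_{ui}T_i+g_u(T),\qquad a_{ui}=Y_u(\mathbf e_i)-Y_u(\mathbf 0).\tag{1}$$
Here $a_{uu}$ is the individual treatment effect, and the other $a_{ui}$ are the spillovers of single neighbors. We call the remainder $g_u$ the *synergy*. It vanishes at $\mathbf 0$ and at every $\mathbf e_i$.

### 2.2 Graph Neural Networks

A message-passing GNN starts from the states $X_i$. Each layer updates the state of a unit from its own state and the multiset of its neighbors' states. We place no restriction on the layer maps. The outputs of depth-$L$ GNNs are then exactly the functions of the color $c_L(i)$, where
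$$c_0(i)=X_i,\qquad c_{r+1}(i)=\big(c_r(i),\{\!\{c_r(j):j\in\mathcal N_i\}\!\}\big).$$
Our results concern depth. We make no claim about width or about training by gradient descent.

### 2.3 GNN Policies and Local Policies

A *depth-$L$ score* is a function $\sigma$ from depth-$L$ colors to $[0,1]$. Its *GNN policy* draws one number $U$ uniformly from $[0,1]$ and sets
$$T_i=\mathbb 1\{\sigma(c_L(i))>U\}.$$
Each unit is treated with probability equal to its score. The shared threshold matters. If $d+1$ units all have score $1/2$, they are treated together with probability $1/2$. Independent draws would give $2^{-(d+1)}$.

Lower bounds are proved for a larger class. Give every unit an independent uniform private seed, and draw one public seed. In a *depth-$L$ local policy*, $T_i$ is a measurable function of the public seed and of the isomorphism class of the rooted radius-$L$ ball around $i$, labeled with covariates and private seeds. The function is the same for all units, but it may be tuned to the network. This class includes GNNs with random identifiers, of any width.

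## 3 Intervention Policy on Graph

Throughout the upper bounds we assume (CO), together with one of the other three conditions below. The constants $M$, $R$ and $W$ are positive.

**Assumption 1.** For every unit $u$:

- **(CO) Complementarity.** $Y_u(T\vee T')+Y_u(T\wedge T')\ge Y_u(T)+Y_u(T')$ for all $T,T'$.
- **(BO) Bounded synergy.** $g_u(\mathbf 1)\le M$.
- **(BR) Bounded range.** $Y_u(T)-a_{uu}T_u$ takes values in an interval of length $R$.
- **(DI) Diffuse influence.** $\sum_{i\in\bar{\mathcal N}_u}w_{ui}\le W$, where $w_{ui}=g_u(\mathbf 1)-g_u(\mathbf 1-\mathbf e_i)$.

Condition (CO) says that $Y_u$ is supermodular: treating one unit never lowers the marginal value of treating another. It makes $g_u$ nondecreasing and nonnegative. Condition (BO) holds whenever single-neighbor spillovers are nonnegative and $Y_u(\mathbf 1)-Y_u(\mathbf e_u)\le M$. It allows each of many neighbors to be pivotal for the whole spillover. None of the conditions restricts the individual treatment effects.

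**Theorem 1.** *Let $L\ge2$, $d\ge1$, $\Lambda=\log(d+2)$ and*
$$\epsilon_L=\frac{4M}{L-1}\cdot\frac{\Lambda}{\log(1+\Lambda)} .$$
*There are depth-$L$ scores $(\sigma_\lambda)_{0\le\lambda\le\infty}$, depending only on $f,M,d,L$, with the following properties on every network that has average degree at most $d$ and satisfies (CO) and (BO).*

1. *For every finite price $\lambda$, the policy of $\sigma_\lambda$ satisfies $\mathbb E[S(T)-\lambda\bar T]\ge\max_{T'}[S(T')-\lambda\bar T']-\epsilon_L$.*
2. *For every capacity $p\in(0,1]$, some convex combination of two of these scores gives a policy that meets the capacity and has $\mathcal R\le\epsilon_L$.*

*Outline of proof.* We regress an optimal allocation on the colors at every even depth up to $L$ and average the predictions. Along an edge, the predictions of the two endpoints interleave into one bounded martingale. Their average disagreement is therefore of order $1/L$. Each unit then raises its score in proportion to the predictable variance of its own predictions. The remaining disagreement has a Poisson tail, and its maximum over $d$ neighbors is of order $\log d/(L\log\log d)$. A minimax argument makes the scores independent of the network. The full proof is in Appendices A to C.

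The bound does not deteriorate as the capacity shrinks. Only three numbers are fitted to the network: two prices and a mixing weight.

**Theorem 2.** *The conclusions of Theorem 1 also hold in each of the following settings, with scores that depend only on $f$, $L$ and the stated constants.*

1. *Under (CO) and (BR), on networks of average degree at most $d$, with $\epsilon_L=8R\log(3d+3)/(L-1)$.*
2. *Under (CO) and (DI), on networks of any degree, with $\epsilon_L=W/(L-1)$.*

The proof is also in Appendices A to C.

The next result shows that the dependence on the degree in Theorem 1 is real. It uses a single outcome model with one binary covariate:
$$Y_u(T)=X_uT_u+\prod_{j\in\bar{\mathcal N}_u}T_j,\qquad X_u\in\{0,1\}.\tag{2}$$
A unit receives a bonus when it and all its neighbors are treated. This model satisfies (CO), and (BO) with $M=1$.

**Theorem 3.** *For all integers $d\ge3$ and $L\ge1$ there is a $d$-regular network on which, under model (2), every depth-$L$ local policy that meets the capacity $p=1/4$ has*
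$$\mathcal R\ \ge\ \frac1{96}\min\Big\{1,\ \frac{\max\{1,\kappa\}}{L+1}\Big\},\qquad \kappa=\frac{\log(d/3)}{\log(320L^5)} .$$

*Outline of proof.* The valuable part of the network is tied to its high-effect units by paths of length $\ell$. Decoy units hide each edge of these paths for $k$ additional layers, at the price of degree $(k\ell)^{O(k)}$. The delays add up. The far ends of the paths therefore look like units of a less valuable component at every depth below $\ell(k+1)$. The full proof is in Appendix D.

With $d=3$, model (2) satisfies (DI) with $W=4$. So the rate $1/L$ in the second part of Theorem 2 is optimal at all depths.

Let $L^\star(d,\epsilon)$ be the least depth $L\ge1$ that guarantees a GNN policy with $\mathcal R\le\epsilon$. The guarantee is required for every capacity, every network of maximal degree at most $d$, and every outcome model satisfying (CO) and (BO) with $M=1$.

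**Corollary 1.** *Fix $C\ge1$. For all sufficiently large $d$ and all $\epsilon$ with $(\log d)^{-C}\le\epsilon\le1/100$,*
$$L^\star(d,\epsilon)=\Theta\Big(\frac{\log d}{\epsilon\,\log\log d}\Big),$$
*with constants depending only on $C$. The same holds with local policies in place of GNN policies, and with average degree in place of maximal degree.*

*Proof.* Theorem 1 gives the upper bound. In particular $L^\star\le(\log d)^{C+1}$ for large $d$, so $\kappa\ge\log d/(6(C+1)\log\log d)$ at $L=L^\star$. Since $\epsilon<1/96$, Theorem 3 gives $L^\star+1\ge\kappa/(96\epsilon)$. The upper bound uses GNN policies and average degree. The lower bound uses local policies and regular graphs. This covers all the variants. ∎

Thus random identifiers and knowledge of cycles reduce the worst-case depth by at most a constant factor in this range.

In practice the outcome model is estimated. The next statement plays the role of the estimation assumption (ES) of Ma and Tresp (2021), and it also covers misspecification.

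**Corollary 2.** *Suppose an estimated model $\hat f$ satisfies the hypotheses of Theorem 1 or 2, and its welfare satisfies $|\hat S(T)-S(T)|\le\alpha$ for all $T$. Then the capacity-constrained policy built from $\hat f$ has true first-best regret at most $\epsilon_L+2\alpha$.*

*Proof.* Replacing $\hat S$ by $S$ changes both the value of the policy and the first-best value by at most $\alpha$. ∎

Finally, two features of our setting cannot be dropped.

**Proposition 1.**

1. *Let $d\ge3$, $\phi:\{0,\dots,d\}\to\mathbb R$ and $Y_u=X_uT_u+\phi(\sum_{j\in\mathcal N_u}T_j)$ with real covariates. Take the worst case over capacities and networks of maximal degree at most $d$. The first-best regret of the best depth-$L$ local policy tends to zero as $L\to\infty$ if and only if $\phi$ is convex.*
2. *Under model (2), for every $L$ there is a 3-regular network with the following property. An allocation with $\bar T=1/2$ has welfare $1/2$, but every depth-$L$ local policy with $\bar T\le1/2$ almost surely has expected welfare at most $0.486$.*

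The proof is in Appendix E.

## 4 Examples

**Averaged spillovers.** In their first-order simulations, Ma and Tresp (2021) use the spillover $\delta_u=\frac{\alpha}{|\mathcal N_u|}\sum_{j\in\mathcal N_u}T_j\tau(X_j)$. Their nonlinear response adds a term $\kappa_0\delta_u^2$. Suppose $\alpha,\kappa_0\ge0$ and $0\le\tau\le M_1$. Then (CO) holds and $w_{ui}\le2\kappa_0\delta_u(\mathbf e_i)\delta_u(\mathbf 1)$. Theorem 2 gives first-best regret at most $2\kappa_0\alpha^2M_1^2/(L-1)$ on every network, however dense.

**Convex exposure responses.** Let the spillover be $\phi(G_u)$, where $G_u$ is the treated fraction of the neighbors and $\phi$ is convex and nondecreasing. Theorem 2 applies with $W=\phi'(1)$. If $\phi$ is very steep near full exposure, Theorem 1 still applies with $M=\phi(1)-\phi(0)$. So the degree can matter only through the steepness of the response.

## 5 Conclusion

For first-order complementary interference with bounded synergy, and a capacity imposed in expectation, GNN policies approach the first-best allocation at a rate that is uniform over networks of a given average degree. We determined the required depth up to constants for target regrets between $(\log d)^{-C}$ and $1/100$.

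Our bounds do not match when $L$ exceeds every power of $\log d$. There they differ by a factor of order $\min\{\log L,\log d\}/\log\log d$. Closing this gap is open. So is attaining Theorem 1 with an explicit network of small width.

## References

- S. Aaronson. The complexity of agreement. *STOC*, 2005.
- A. Ananth. Optimal treatment assignment rules on networked populations. arXiv:2610.32735, 2026.
- S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.
- Á. Backhausz, B. Szegedy and B. Virág. Ramanujan graphings and correlation decay in local algorithms. *Random Structures & Algorithms*, 2015.
- R. Bar-Yehuda, K. Censor-Hillel and G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *Journal of the ACM*, 2017.
- S. Behnezhad, M. Roghani and A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.
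- E. Csóka. Maximum flow is approximable by deterministic constant-time algorithm in sparse networks. arXiv preprint, 2010.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.
- T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.
- F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, 2016.
- T. Le and M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
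- Y. Ma and V. Tresp. Causal inference under networked interference and intervention policy enhancement. *AISTATS*, 2021.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- R. Sato, M. Yamada and H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. *NeurIPS*, 2019.
- T. Schmidt and K. Cui. Mean-field control on sparse graphs: from local limits to GNNs via neighborhood distributions. arXiv:2601.21477, 2026.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- D. Viviano. Policy targeting under network interference. arXiv:1906.10258, 2019.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.

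---

# Supplementary Materials

## A Welfare of a Threshold Policy

For $h:\{0,1\}^m\to\mathbb R$ and $x\in[0,1]^m$, let
$$\tilde h(x)=\int_0^1h(\mathbb 1\{x>t\})\,dt .$$
A GNN policy with score vector $x$ has expected welfare $\tilde S(x)$ and expected treated fraction $\bar x=\frac1n\sum_ix_i$.

We use one classical fact (Lovász, 1983). Identify sets with their indicator vectors. If $h$ is supermodular, then $\tilde h(x)=h(\mathbf 0)+\min_{b\in B}\langle b,x\rangle$, where
$$B=\Big\{b:\ \sum_{i\in I}b_i\ge h(I)-h(\mathbf 0)\text{ for all }I,\text{ with equality for }I=\{1,\dots,m\}\Big\}.$$
In particular $\tilde h$ is concave. By Jensen's inequality, every random binary vector $Z$ satisfies
$$\mathbb E\,h(Z)\le\tilde h(\mathbb EZ).\tag{3}$$

**Lemma 1.** *Let $x,z\in[0,1]^{\bar{\mathcal N}_u}$ and assume (CO).*

1. *Under (BO), if $x_i\ge z_i-\delta$ for all $i$ and some $\delta\ge0$, then $\tilde g_u(x)\ge\tilde g_u(z)-M\delta$.*
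2. *$\tilde g_u(z)-\tilde g_u(x)\le\sum_iw_{ui}(z_i-x_i)_+$.*
3. *Under (BR), the function $h_u(T)=Y_u(T)-a_{uu}T_u$ satisfies $|\tilde h_u(z)-\tilde h_u(x)|\le2R\|z-x\|_\infty$.*

*Proof.* (1) The function $g_u$ is nondecreasing with values in $[0,M]$. Hence $\tilde g_u(x)\ge\int_\delta^{1+\delta}g_u(\mathbb 1\{z>t\})\,dt\ge\tilde g_u(z)-M\delta$.

(2) By supermodularity, switching coordinate $i$ on raises $g_u$ by an amount in $[0,w_{ui}]$. Apply this to $\mathbb 1\{z>t\}$ and $\mathbb 1\{x>t\}$ and integrate over $t$.

(3) Let $b\in B$ for $h=h_u$, and let $I$ be the set of negative coordinates of $b$. Then $\sum_Ib_i\ge h_u(I)-h_u(\mathbf 0)\ge-R$ and $\sum_{I^c}b_i\le h_u(\mathbf 1)-h_u(I)\le R$. So $\|b\|_1\le2R$. ∎

## B Localizing an Allocation

Call a network *admissible* if it satisfies the hypotheses of Theorem 1, or of the part of Theorem 2 under consideration. Let $K=\lfloor L/2\rfloor\ge(L-1)/2$. For $h\in\mathbb R^n$, let $(A_rh)_i$ be the average of $h$ over the units with the same color $c_r$ as $i$. The operators $A_r$ are conditional expectations onto increasingly fine partitions of the units.

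**Lemma 2.** *There is a constant $\epsilon'<\epsilon_L$, independent of the network, with the following property. For every admissible network and every $y\in\{0,1\}^n$, there is $x\in[0,1]^n$ such that $x_i$ is a function of $c_{2K}(i)$,*
$$A_2x=A_2y\qquad\text{and}\qquad\tilde S(x)\ge S(y)-\epsilon' .$$

*Proof.* The coefficient $a_{uu}$ is determined by $c_1(u)$. For $i\ne u$, the coefficient $a_{ui}$ is determined by $c_1(u)$ and $X_i$. So the total linear coefficient $\sum_{u\in\bar{\mathcal N}_i}a_{ui}$ of $T_i$ in (1) is a function of $c_2(i)$. If $A_2x=A_2y$, the linear parts of $\tilde S(x)$ and $S(y)$ therefore agree. It remains to compare the synergies.

**Step 1: a martingale on the edges.** Give the set
$$\Omega=\{(u,i):i\in\bar{\mathcal N}_u\}$$
the uniform probability measure. In this proof, $\mathbb E$ refers to this measure unless stated otherwise. Let $\iota=\mathbb 1\{u=i\}$, and for $s\ge1$ define the $\sigma$-fields
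$$\mathcal F_s\ \text{generated by}\ \big(\iota,c_{2s}(i),c_{2s-1}(u)\big),\qquad\mathcal F_s'\ \text{generated by}\ \big(\iota,c_{2s}(i),c_{2s+1}(u)\big).$$
Then $\mathcal F_s\subseteq\mathcal F'_s\subseteq\mathcal F_{s+1}$.

Units with the same color $c_{2s}$ have the same number of neighbors of each color $c_{2s-1}$. So on each atom of $\mathcal F_s$, the unit $i$ is uniform on its $c_{2s}$-class. This gives
$$\mathbb E[h_i\mid\mathcal F_s]=(A_{2s}h)_i\qquad\text{for every }h\in\mathbb R^n.\tag{4}$$

Define
$$m_s=A_{2s}y,\qquad Z_s=\mathbb E[y_i\mid\mathcal F_s]=m_s(i),\qquad Z'_s=\mathbb E[y_i\mid\mathcal F'_s],\qquad D_s=Z'_s-Z_s .$$
Then $|D_s|\le1$, $D_s$ is $\mathcal F_{s+1}$-measurable, and $\mathbb E[D_s\mid\mathcal F_s]=0$. Since $D_s=\mathbb E[Z_{s+1}-Z_s\mid\mathcal F'_s]$, Jensen's inequality and (4) give
$$\mathbb E[D_s^2\mid\mathcal F_s]\le\mathbb E[(Z_{s+1}-Z_s)^2\mid\mathcal F_s]=v_s(i),\qquad v_s:=A_{2s}\big[(m_{s+1}-m_s)^2\big].\tag{5}$$
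The bound $v_s(i)$ depends only on $c_{2s}(i)$, and not on the neighbor $u$. This is what lets a unit protect all its neighbors at once.

Set
$$\mu=\frac1K\sum_{s=1}^Km_s,\qquad V=\sum_{s=1}^Kv_s,\qquad\Sigma=\sum_{s=1}^KD_s,\qquad z_{ui}=\frac1K\sum_{s=1}^KZ'_s(u,i)=\mu_i+\frac{\Sigma(u,i)}K .$$
Both $\mu_i$ and $V_i$ are functions of $c_{2K}(i)$. By orthogonality of martingale increments,
$$A_2\mu=m_1,\qquad A_2V=A_2\big[m_{K+1}^2\big]-m_1^2\le m_1(1-m_1).\tag{6}$$

**Step 2: averaging does not lose synergy.** Write $z_u=(z_{ui})_{i\in\bar{\mathcal N}_u}$. We claim that
$$\sum_ug_u(y)\le\sum_u\tilde g_u(z_u).\tag{7}$$
Fix $s$ and $u$. Choose $u'$ uniformly from the $c_{2s+1}$-class of $u$. Then choose a uniformly random bijection $\pi:\bar{\mathcal N}_u\to\bar{\mathcal N}_{u'}$ that maps $u$ to $u'$ and preserves the colors $c_{2s}$.

The bijection preserves covariates, so $g_u(y\circ\pi)=g_{u'}(y)$. For each $i$, the pair $(u',\pi(i))$ is uniform on the atom of $\mathcal F'_s$ that contains $(u,i)$. So $y_{\pi(i)}$ has mean $Z'_s(u,i)$. By (3), the average of $g_{u'}(y)$ over the class of $u$ is at most $\tilde g_u(Z'_s(u,\cdot))$. Summing over $u$, averaging over $s$ and using concavity proves (7). The same argument proves (7) with $h_u$ in place of $g_u$.

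**Step 3: an exponential inequality.** For $\eta>0$ let $\psi=e^\eta-1-\eta$. For $t\le1$ we have $e^{\eta t}\le1+\eta t+\psi t^2$. By (5), $\mathbb E[e^{\pm\eta D_s}\mid\mathcal F_s]\le e^{\psi v_s(i)}$. Iterating over $s$ gives
$$\mathbb E\exp\big(\pm\eta\Sigma-\psi V_i\big)\le1.\tag{8}$$

**Step 4: the case (BO).** Let
$$\zeta_u=\max\Big\{0,\ \max_{i\in\bar{\mathcal N}_u}\big(\eta\Sigma(u,i)-\psi V_i\big)\Big\}.$$
Since $|\Omega|\le(d+1)n$, Jensen's inequality and (8) give
$$\frac1n\sum_u\zeta_u\le\log\Big(1+\frac1n\sum_{(u,i)\in\Omega}e^{\eta\Sigma(u,i)-\psi V_i}\Big)\le\log(d+2)=\Lambda.\tag{9}$$
Put $\gamma=\psi/(\eta K)$ and
$$x^0_i=\min\Big\{1,\ \frac{\mu_i+\gamma V_i}{1+\gamma}\Big\}.$$
By (6), $A_2x^0\le m_1$. On each $c_2$-class choose $\theta\in[0,1]$ so that $x=x^0+\theta(1-x^0)$ has the same class average as $y$. Then $x\ge x^0$, $A_2x=A_2y$, and $x_i$ is a function of $c_{2K}(i)$.

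By the definition of $\zeta_u$, every $i\in\bar{\mathcal N}_u$ satisfies $\mu_i+\gamma V_i\ge z_{ui}-\zeta_u/(\eta K)$. We also have $z_{ui}\le1$, and $t/(1+\gamma)\ge t-\gamma$ for $t\le1$. Hence
$$x_i\ge z_{ui}-\gamma-\frac{\zeta_u}{\eta K}\qquad\text{for all }i\in\bar{\mathcal N}_u .$$
Combining Lemma 1(1) with (7) and (9),
$$S(y)-\tilde S(x)\le\frac{M(\psi+\Lambda)}{\eta K}.$$
Choose $\eta=\log(1+\Lambda)$, so that $\psi=\Lambda-\eta$. The right side becomes $\epsilon'=M(2\Lambda-\eta)/(\eta K)<\epsilon_L$.

**Step 5: the case (DI).** Take $x=\mu$. By (5) and (6), $\Sigma$ has conditional mean zero and conditional variance at most $1/4$ given $\mathcal F_1$. So
$$\mathbb E[\Sigma_+\mid\mathcal F_1]=\tfrac12\,\mathbb E[|\Sigma|\mid\mathcal F_1]\le\tfrac14 .$$
The weights $w_{ui}$ are nonnegative and $\mathcal F_1$-measurable. By (7) and Lemma 1(2),
$$S(y)-\tilde S(x)\le\frac1{nK}\sum_{(u,i)\in\Omega}w_{ui}\,\Sigma(u,i)_+\le\frac W{4K}=:\epsilon'<\epsilon_L .$$

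**Step 6: the case (BR).** Take $x=\mu$ again. For every $r\le K$,
$$\mathbb E\Big[\sum_{s=r}^Kv_s(i)\,\Big|\,\mathcal F_r\Big]=\mathbb E[(Z_{K+1}-Z_r)^2\mid\mathcal F_r]\le\tfrac14 .$$
We have $V^q\le q!\sum_{s_1\le\dots\le s_q}v_{s_1}\cdots v_{s_q}$. Conditioning successively on $\mathcal F_{s_{q-1}},\dots,\mathcal F_{s_1}$ gives $\mathbb EV_i^q\le q!\,4^{-q}$. Hence $\mathbb Ee^{V_i}\le4/3$.

Apply (8) with $\eta=1$, for which $\psi<1$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{\pm\Sigma/2}\le\sqrt{4/3}$. As in (9),
$$\frac1n\sum_u\max_{i\in\bar{\mathcal N}_u}|\Sigma(u,i)|\le2\log\big(2\sqrt{4/3}\,(d+1)\big).$$
The terms $a_{uu}T_u$ contribute equally to $\tilde S(x)$ and $S(y)$. By (7) for $h_u$ and Lemma 1(3),
$$S(y)-\tilde S(x)\le\frac{4R}K\log\big(2\sqrt{4/3}\,(d+1)\big)=:\epsilon'<\epsilon_L .\qquad∎$$

## C Policy Regret Bound

We prove Theorems 1 and 2 together.

**One score for all networks.** Fix a finite price $\lambda\ge0$. For an admissible network $a$ and a depth-$L$ score $\sigma$ with score vector $x$ on $a$, define
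$$\Phi_a(\sigma)=\tilde S_a(x)-\lambda\bar x-\max_T\big[S_a(T)-\lambda\bar T\big]+\epsilon' .$$
The set of all scores is convex, and it is compact in the product topology. Each $\Phi_a$ is concave, continuous, and depends on finitely many coordinates. We need a score with $\Phi_a\ge0$ for all $a$. By compactness it suffices to treat finitely many networks.

Suppose no score works for some finite collection. By the minimax theorem there is a probability vector $(\nu_a)$ with $\max_\sigma\sum_a\nu_a\Phi_a(\sigma)<0$. By continuity we may take the $\nu_a$ rational.

Form a disjoint union of copies of these networks, in which the copies of $a$ contain a fraction $\nu_a$ of all units. The union is admissible, and the colors of the units are unchanged. Let $y$ maximize $S(T)-\lambda\bar T$ on each copy. Lemma 2 gives a vector $x$ that is a function of $c_{2K}$, and hence of $c_L$. It satisfies $\bar x=\bar y$ and $\tilde S(x)\ge S(y)-\epsilon'$. So it defines a score with $\sum_a\nu_a\Phi_a\ge0$, a contradiction.

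Let $\sigma_\lambda$ be a score that works for all networks, and let $\sigma_\infty\equiv0$. This proves the first assertion, with $\epsilon'$ in place of $\epsilon_L$.

**Capacity constraint.** Fix an admissible network, and let $x^\lambda$ be the score vector of $\sigma_\lambda$. For $q\ge0$, let $\Psi(q)$ be the supremum of $\sum_\lambda\theta_\lambda\tilde S(x^\lambda)$ over finitely supported probability vectors $\theta$ with $\sum_\lambda\theta_\lambda\bar x^\lambda\le q$.

The function $\Psi$ is finite, concave and nondecreasing on $[0,\infty)$. So at $p>0$ it has a supergradient $\lambda\in[0,\infty)$. For any randomized allocation $T$ that meets the capacity,
$$\mathbb ES(T)-\lambda p\le\mathbb E[S(T)-\lambda\bar T]\le\tilde S(x^\lambda)-\lambda\bar x^\lambda+\epsilon'\le\Psi(\bar x^\lambda)-\lambda\bar x^\lambda+\epsilon'\le\Psi(p)-\lambda p+\epsilon' .$$
Hence $\Psi(p)\ge S_p^\star-\epsilon'>S^\star_p-\epsilon_L$, and some finite mixture meets the capacity with value at least $S_p^\star-\epsilon_L$.

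Optimizing its weights is a linear program with two constraints besides nonnegativity. So two nonzero weights suffice. The corresponding convex combination of the two scores has the same expected treated fraction. By concavity of $\tilde S$, its welfare is at least as large. ∎

## D Lower Bound on the Policy Regret

We prove the following statement and then choose its parameters.

**Lemma 3.** *Let $k\ge0$ and $\ell\ge1$ be integers, and let $\beta=320k\ell^4$. Suppose $d\ge3\beta^k$, where $\beta^0=1$, and $L<\ell(k+1)$. Then there is a $d$-regular network on which, under model (2), every depth-$L$ local policy that meets the capacity $1/4$ has $\mathcal R\ge1/(16(\ell+2))$.*

Assume $k\ge1$ until the last step.

### D.1 Construction

Let $t_j=j(k+1)$, and let $b_s=\beta^{k-s}$ for $0\le s\le k$. Call an integer $s$ *lit* if $k-s$ is even, and *dark* otherwise.

We use the following *roles*. Each has an index, a shade and a reveal time.

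| Role | Index | Shade | Reveal time |
|---|---|---|---|
| root $O_1$ | $\ell$ | lit | $\infty$ |
| root $O_0$ | $\ell$ | dark | $\infty$ |
| relay $(j,*)$, for $0\le j<\ell$ | $j$ | lit | $t_j+k$ |
| decoy $(j,s)$, for $0\le j<\ell$ and $1\le s\le k$ | $j$ | that of $s$ | $t_j+s$ |

We grow two trees, one from $O_1$ and one from $O_0$. Their nodes are called *types*, and each type has a role. A type whose role has index $j$ has the following children.

- **(a)** It has one child for every lit decoy role of index less than $j$. If its own role is lit and $j\ge1$, the child $(j-1,k)$ is replaced by a child $(j-1,*)$.
- **(b)** A relay $(j,*)$ also has one child for every dark decoy role of index $j$. A decoy $(j,s)$ also has children $(j,s-3),(j,s-5),\dots$, as long as the second entry is positive.

Every child has a strictly earlier reveal time than its parent, so the trees are finite.

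Each type is a set of units, which inherit its role. A relay type is joined to its parent type by a perfect matching. A decoy type $(j,s)$ is joined to its parent type by a biregular bipartite graph. In it, each parent unit has degree $b_s$ and each child unit has degree
$$e_s=\mathbb 1\{s\text{ is lit}\}+b_{s-1}+b_{s+1}+b_{s+3}+\cdots,$$
where the sum runs over subscripts up to $k$. The child type is therefore $b_s/e_s\le1/\beta$ times as large as its parent.

A unit has at most $2\ell\beta^{k-1}\le\beta^k$ edges to child types and at most $2\beta^k$ edges to its parent type. We add a regular graph inside each type so that every unit has degree exactly $d$. Call these *internal* edges. We set $X_i=1$ exactly for the units with a lit role of index $0$, and call these units *pins*.

Let $\mathcal G_1$ and $\mathcal G_0$ be the graphs built from the two trees, and let $\mathcal G$ be their disjoint union. All size ratios are rational. We scale so that $|\mathcal G_0|=3|\mathcal G_1|$ and every type has an even number of units, larger than $d$. All the required regular and biregular simple graphs then exist.

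Finally, we replace $\mathcal G$ by a finite covering graph of girth greater than $2L+1$. To obtain one, label the edges by distinct free generators. Choose a finite quotient of the free group in which no nonempty reduced word of length at most $2L+1$ is trivial, and take the associated cover. This preserves all neighbor counts and size ratios.

The definition of $e_s$ gives two counting identities. Below, sums over $s$ range over $1\le s\le k$.

- **(I1)** Let a unit have index greater than $j$, or be a dark decoy $(j,s')$ with $s'\ge2$. Then it has exactly $\sum_{s\text{ lit}}b_s$ neighbors with lit roles of index $j$.
- **(I2)** Let a unit be a relay $(j,*)$, or a lit decoy $(j,s')$ with $s'\ge2$. Then it has exactly $1+\sum_{s\text{ dark}}b_s$ neighbors in its parent type and its rule-(b) children together.

For a decoy $(j,s')$, the rule-(b) children supply the terms with $s\le s'-3$, and the parent supplies the rest. In (I1), replacing $(j,k)$ by $(j,*)$ changes nothing, because $b_k=1$.

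### D.2 The two roots have the same color

Let $0\le r<t_\ell$. A type is *revealed* at time $r$ if its reveal time is at most $r$, and *hidden* otherwise. Define its label $\omega_r$ recursively from the roots, as follows.

- A revealed type has the label (its role, the label $\omega_r$ of its parent).
- A hidden type has the label LIT if its role is lit and its index $j$ satisfies $t_j\le r$.
- Every other hidden type has the label DARK.

Units inherit the labels of their types. Both roots are DARK at all these times.

**Lemma 4.** *For $0\le r<t_\ell$, the label $\omega_r$ of a unit determines its color $c_r$.*

*Proof.* At time $0$ every type is hidden, and the LIT units are exactly the pins. For the induction step, let $r+1<t_\ell$. It suffices to show that $\omega_{r+1}(i)$ determines $\omega_r(i)$ and the multiset of labels $\omega_r$ on the neighbors of $i$.

First consider $\omega_r(i)$. If $i$ is revealed at time $r+1$, its label contains its role. The role determines $\omega_r(i)$ when $i$ is hidden at time $r$. Otherwise we use induction along the tree. If $i$ is hidden at time $r+1$, then DARK was DARK at time $r$. Likewise LIT was LIT, unless $r+1$ is one of the times $t_j$, in which case it was DARK.

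Now consider the neighbors. A child that is revealed at time $r$ has the label (its role, $\omega_r(i)$). A hidden child has a label determined by its role and $r$. Internal neighbors have the label $\omega_r(i)$.

*Case 1: $i$ is revealed at time $r+1$.* Its label gives its role, and hence the roles of its children and all its edge counts. The label also gives the parent's label at time $r+1$, and hence at time $r$. This determines the multiset.

In the remaining cases $i$ is hidden at time $r+1$, so its parent is hidden at time $r$. Write $r=t_j+s$ with $0\le s\le k$. All roles of index less than $j$ are revealed at time $r$.

*Case 2: $i$ is hidden and $s=k$.* At time $r$ all roles of index at most $j$ are revealed, and all other types are DARK. The revealed neighbors of $i$ are its children of index at most $j$. These are all the lit decoy roles of index at most $j$, with $(j,k)$ replaced by $(j,*)$ exactly when $i$ is lit with index $j+1$. That happens exactly when $\omega_{r+1}(i)$ is LIT. All other neighbors are DARK, and their number follows from $d$-regularity.

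*Case 3: $i$ is hidden, $s<k$, and $\omega_{r+1}(i)$ is DARK.* Then $i$ has index greater than $j$, or it is a dark decoy $(j,s')$ with $s'\ge s+2$. In both cases its revealed neighbors come from the same list of child roles: all lit decoys of index less than $j$, and the lit decoys $(j,s'')$ with $s''\le s$. For a dark decoy this uses parity, since a lit $s''\le s'-2$ satisfies $s''\le s'-3$.

The LIT neighbors at time $r$ are the hidden neighbors with lit roles of index $j$. By (I1), their number is $\sum_{s''>s,\ s''\text{ lit}}b_{s''}$. All other neighbors are DARK, and their number follows from regularity.

*Case 4: $i$ is hidden, $s<k$, and $\omega_{r+1}(i)$ is LIT.* Then $i$ is a relay $(j,*)$ or a lit decoy $(j,s')$ with $s'\ge s+2$. Its rule-(a) children are revealed, and they are the same for all lit roles of index $j$. By the same parity argument, its revealed rule-(b) children are exactly the dark decoys $(j,s'')$ with $s''\le s$.

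Its parent has index greater than $j$ or is a dark decoy of index $j$, so the parent is DARK. Its hidden rule-(b) children are DARK too. By (I2), it has $1+\sum_{s''>s,\ s''\text{ dark}}b_{s''}$ DARK neighbors. The remaining neighbors are internal and LIT, and their number follows from regularity. ∎

Since $L<t_\ell$, all root units of $\mathcal G_0$ and $\mathcal G_1$ have the same color $c_L$. By the girth condition, their radius-$L$ balls are isomorphic trees with covariates. So any depth-$L$ local policy treats each of them with the same probability, which we call $x$.

### D.3 Sizes

Let $m$ and $m_0$ be the numbers of root units in $\mathcal G_1$ and $\mathcal G_0$. Every type has at most one relay child. So the relay edges split each tree into chains of at most $\ell+1$ types of equal size.

The chain of $O_1$ is $O_1,(\ell-1,*),\dots,(0,*)$. It gives $m$ vertex-disjoint paths, each joining a pin to a root unit. The chain of $O_0$ consists of the root alone.

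A type has at most $k\ell$ decoy children. So a chain has at most $(\ell+1)k\ell$ child chains, whose types are smaller by a factor of at least $\beta$. Put $\rho=(\ell+1)k\ell/\beta\le1/2$. In each tree, the number of units outside the root chain, per root unit, is at most
$$\vartheta=(\ell+1)\frac{\rho}{1-\rho}\le\frac{8k\ell^3}{\beta}=\frac1{40\ell}.$$
Consequently
$$|\mathcal G_1|\le m(\ell+2),\qquad 2|\mathcal G_1|\le\frac{|\mathcal G_0|}{1+\vartheta}\le m_0\le3m(\ell+2).\tag{10}$$
The number of pins other than the $m$ path ends is at most $\vartheta(m+m_0)\le10\ell m\vartheta\le m/4$.

### D.4 Regret

The capacity $1/4$ allows $|\mathcal G_1|$ treated units. Treating exactly $\mathcal G_1$ gives
$$nS^\star_{1/4}\ge|\mathcal G_1|+m .$$

For any allocation $T$, let $\partial T$ be the set of treated units that have an untreated neighbor. Under model (2),
$$nS(T)=\sum_iT_i-|\partial T|+\sum_{i\text{ a pin}}T_i .$$
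Consider one of the $m$ paths. If its pin is treated, then either its root unit is treated or the path meets $\partial T$. The paths are disjoint, so
$$nS(T)\le\sum_iT_i+\sum_{i\text{ a root unit of }\mathcal G_1}T_i+\frac m4 .$$

A local policy that meets the capacity has $xm_0\le|\mathcal G_1|$. So $x\le1/2$ by (10), and
$$n\,\mathbb ES(T)\le|\mathcal G_1|+\frac m2+\frac m4 .$$
Since $n=4|\mathcal G_1|\le4m(\ell+2)$, we obtain
$$\mathcal R\ge\frac m{4n}\ge\frac1{16(\ell+2)} .$$

For $k=0$, use the two root chains with no decoys. Make them $d$-regular with internal edges, scale them and pass to a cover as before. Every root unit is at distance at least $\ell>L$ from all pins, so all root units have isomorphic balls. The computation above applies with $\vartheta=0$. This proves Lemma 3. ∎

**Proof of Theorem 3.** Take $k=\min\{L,\lfloor\kappa\rfloor\}$ and $\ell=\lceil(L+1)/(k+1)\rceil$. Then $L<\ell(k+1)$ and $\ell\le2(L+1)/(k+1)$.

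If $k=0$, the degree condition of Lemma 3 is $d\ge3$. If $k\ge1$, then $\ell\le L$, so $\beta\le320L^5$ and $3\beta^k\le d$. Lemma 3 gives
$$\mathcal R\ge\frac1{48\ell}\ge\frac{k+1}{96(L+1)} .$$
Finally, $k+1\ge\min\{L+1,\max\{1,\kappa\}\}$. ∎

## E Complementarity and Exact Capacity

We use the following case of the correlation bound of Backhausz et al. (2015). Let a real process of finite positive variance on the vertices of the 3-regular tree be an automorphism-equivariant function of i.i.d. vertex labels. Then the correlation between neighbors is at most $\rho_0=2\sqrt2/3$ in absolute value. I.i.d. labels on the edges may also be used, since they can be generated equivariantly from vertex labels.

**Proof of Proposition 1(1).** If $\phi$ is convex, then (CO) holds, and (BO) holds for some finite $M$. So Theorem 1 applies.

Otherwise choose $m\le d-2$ with
$$\gamma=2\phi(m+1)-\phi(m)-\phi(m+2)>0,$$
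and put $\alpha=(\phi(m+2)-\phi(m))/2$. Let $H$ be a bipartite 3-regular graph of girth greater than $2L+2$, for example a suitable cover of $K_{3,3}$. Call its vertices *hubs*. Subdivide each edge by a *center*, and attach $m$ leaves to each center.

Fix $C>d(\max\phi-\min\phi)$. Give hubs the covariate $-3\alpha$, centers $-C$ and leaves $C$. Take $p=1$.

Treating a leaf, or leaving a center untreated, always increases welfare. So we may assume that all leaves and no centers are treated. The center between hubs $h$ and $h'$ then has outcome
$$\phi(m)+\alpha(T_h+T_{h'})+\frac\gamma2\,\mathbb 1\{T_h\ne T_{h'}\}.$$
The linear terms cancel against the hubs' individual effects. Up to a constant, total welfare is $\gamma/2$ times the number of cut edges of $H$. The first-best cuts every edge.

Condition on the public seed. By the girth condition, the decisions of two adjacent hubs have the law of neighbors in an equivariant function of i.i.d. labels on the 3-regular tree. Let $q$ be their common mean. The edge is cut with probability at most $2q(1-q)(1+\rho_0)\le(1+\rho_0)/2$. The network has at most $d$ units per edge of $H$. So $\mathcal R\ge\gamma(1-\rho_0)/(4d)$ for every $L$. ∎

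**Proof of Proposition 1(2).** Take two disjoint copies of a 3-regular graph of girth greater than $2L+2$, with all covariates equal to $0$. Treating one copy gives $\bar T=1/2$ and welfare $1/2$.

Condition a local policy on its public seed. All units are then treated with a common probability $q$. Since $\bar T\le1/2$ almost surely, $q\le1/2$ for almost every seed. For any neighbor $j$ of $u$,
$$\mathbb EY_u\le\Pr(T_u=T_j=1)\le q^2+\rho_0q(1-q)\le\frac{1+\rho_0}4<0.486 .\qquad∎$$
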